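# A short proof that the 2-long chain dominates two classes of sparse flexibility designs under disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ plants of equal capacity and $n$ products. Demand ranges over a permutation-invariant set, and bounded numbers of plants and arcs may fail. Assuming that arc capacity is at least plant capacity, Mehmanchi, Bidkhori and Prokopyev (2020) showed that the 2-long chain is at least as good in the worst case as every design with two plants per product, and as every connected design with $2n$ arcs. We give one short proof of both statements. It uses the max-flow min-cut theorem, a greedy deletion of products and a greedy choice of plants. The proof works for any common arc capacity, and it covers all designs with at most two plants per product or at most one cycle. For arcs of sufficiently large capacity, the same cut formula also yields their criterion for comparing designs by plant cover indices.

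**Keywords:** process flexibility; long chain; worst-case analysis; disruptions; minimum cut

## 1. Introduction

A firm whose plants can each make several products can move production toward the products that are in demand. Every added capability has a cost, so it matters how a small number of them should be arranged. The classical answer, due to Jordan and Graves (1995), is the 2-long chain, which places all plants and products on a single cycle.

Supply is uncertain as well. A plant may close, or it may lose the ability to make one of its products. Mehmanchi et al. (2020) proved that, for balanced systems with equal plant capacities and symmetric uncertainty, the 2-long chain remains worst-case optimal in two natural classes of designs when both kinds of failure are allowed. The purpose of this paper is to give a simpler proof of that result.

### 1.1. Results and contributions

In Section 3, we express worst-case performance as a minimum over cuts. When no plant has more capacity than an arc, this formula quickly gives Theorem 1 of Mehmanchi et al. (2020), which compares designs through the Plant Cover Index under Disruptions (PCID).

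In Section 4, we prove our main result, which contains their Theorems 2 and 3. Suppose that there are $n$ equal plants and $n$ products, and that the uncertainty is symmetric. Then the 2-long chain is at least as good as any design with at most two plants per product or at most one cycle. No lower bound on the common arc capacity is needed.

The earlier route passes through PCID (their Lemma 1, Propositions 1 and 2, and Theorem 1). It then removes plant disruptions from the index (Lemma 2), evaluates the index of the chain (Lemma 3), and uses a structural result on connected designs with two plants per product (Lemma 4). The remaining details are in an online supplement that we have not consulted, so this comparison rests on the outline in their article.

Our proof of the main result uses none of these statements. It compares two designs cut by cut, so the disruption budgets never enter the combinatorial argument. It requires no decomposition into components, and it treats both classes together.

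### 1.2. Literature review

For expected sales, Simchi-Levi and Wei (2012) proved that the long chain is optimal among designs in which every vertex has degree two. Désir et al. (2016) showed that a disconnected design with $2n$ arcs can do better.

The closest predecessor of Mehmanchi et al. (2020) is Simchi-Levi and Wei (2015), who introduced plant cover indices and established the worst-case superiority of the long chain without disruptions. The idea of combining minimum cuts with symmetry of the demand set comes from these two papers. Wang et al. (2022) develop a related worst-case approach for products with different margins.

Our Lemma 1 finds $t$ products with at most $t+1$ neighbors and at most $2t$ arcs. The bound on neighbors is the combinatorial content of the result of Simchi-Levi and Wei (2015). For products of degree at most two and $t=\lceil n/2\rceil-1$, it is also proved by Axenovich et al. (2020, proof of Lemma 3.1), by ordering components. Deleting a leaf together with its neighbor is a standard device; Ehard et al. (2020, Lemma 7) use it on trees for a similar purpose. The simplification here comes from carrying the arc count through this deletion. With that count available, ranking the plants by degree handles all disruptions at once.

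## 2. Definitions

### 2.1. Designs and the long chain

Let $A=\{a_1,\dots,a_m\}$ be the plants and $B=\{b_1,\dots,b_n\}$ the products. A *design* is a set of arcs $\mathcal D\subseteq A\times B$, regarded as an undirected bipartite graph when we speak of cycles or connectivity. For $T\subseteq B$, let $\mathcal N(T)$ be the set of plants adjacent to $T$. Plant $a_i$ has capacity $c_i\ge0$, and every arc has capacity $c^{(a)}\ge 0$. We write $x^+=\max\{x,0\}$.

For $m=n\ge2$, the *2-long chain* $\mathcal{LC}_2$ joins $a_i$ to $b_i$ and $b_{i+1}$, with indices taken modulo $n$. It is connected, and each vertex has degree two.

### 2.2. Uncertainty sets

The demand vector $\mathbf d$ belongs to a nonempty set $\mathcal U_d\subseteq\mathbb R^n_+$ that is *symmetric*, meaning closed under permutations of coordinates. Fix integers $\alpha,\gamma\ge0$. Plant disruptions are described by the set $\mathcal U_p$ of vectors $\mathbf g\in\{0,1\}^m$ with at most $\gamma$ zeros. Arc disruptions are described by the set $\mathcal U_a$ of vectors $\mathbf h\in\{0,1\}^{\mathcal D}$ with at most $\alpha$ zeros.

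The sales $P(\mathbf d,\mathbf g,\mathbf h,\mathcal D)$ are the value of a maximum flow in the following network:

- the source is joined to each $a_i$ with capacity $c_ig_i$;
- each arc $(a_i,b_j)\in\mathcal D$ has capacity $c^{(a)}h_{ij}$;
- each $b_j$ is joined to the sink with capacity $d_j$.

The *worst-case performance* of $\mathcal D$ is
$$R(\mathcal D)=\inf_{\mathbf d\in\mathcal U_d,\ \mathbf g\in\mathcal U_p,\ \mathbf h\in\mathcal U_a}P(\mathbf d,\mathbf g,\mathbf h,\mathcal D).$$
This is the model of Mehmanchi et al. (2020). Uncapacitated arcs are covered by taking $c^{(a)}=\max_i c_i$.

## 3. Robust measure and cuts

Section 3.1 derives the formula for $R$ on which the paper rests. Section 3.2 relates it to PCID and is not needed for the main result.

### 3.1. A cut formula

We use one external result, the max-flow min-cut theorem (Ford and Fulkerson, 1956). It states that, in a finite directed network with nonnegative capacities, the maximum flow value equals the minimum capacity of a cut separating the source from the sink.

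For $Y\subseteq A$ and $T\subseteq B$, let $e_{\mathcal D}(Y,T)$ be the number of arcs of $\mathcal D$ that join $T$ to plants **outside** $Y$. Put
$$\psi(Y)=\min_{\mathbf g\in\mathcal U_p}\sum_{a_i\in Y}c_ig_i,\qquad \varphi(k)=\inf_{\mathbf d\in\mathcal U_d}\sum_{j=1}^k d_j .$$
Neither function depends on the design.

**Proposition 1.** *For every design $\mathcal D$,*
$$R(\mathcal D)=\min_{Y\subseteq A,\ T\subseteq B}\Big\{\psi(Y)+\varphi(n-|T|)+c^{(a)}\big(e_{\mathcal D}(Y,T)-\alpha\big)^+\Big\}.\tag{1}$$

*Proof.* The cut whose sink side consists of $Y$, $T$ and the sink has capacity
$$\sum_{a_i\in Y}c_ig_i+\sum_{b_j\notin T}d_j+c^{(a)}\sum_{(a_i,b_j)\in\mathcal D:\ a_i\notin Y,\ b_j\in T}h_{ij}.$$
By the max-flow min-cut theorem, $R(\mathcal D)$ is the infimum of this expression over $Y,T,\mathbf g,\mathbf d,\mathbf h$. For fixed $Y$ and $T$, the three terms can be minimized separately. The first gives $\psi(Y)$. The second gives $\varphi(n-|T|)$, by symmetry of $\mathcal U_d$. The third is smallest when as many of its arcs as possible are disrupted. □

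### 3.2. Comparison by PCID

The PCID $\delta^{k,\ell}(\mathbf g,\mathcal D)$ is the least surviving capacity of a set of plants that, together with $k$ products, covers all arcs except possibly $\ell$ of them. If the plants form $Y$ and the products form $B\setminus T$, exactly $e_{\mathcal D}(Y,T)$ arcs are uncovered. Hence
$$\Delta^{k,\ell}(\mathcal D):=\min_{\mathbf g\in\mathcal U_p}\delta^{k,\ell}(\mathbf g,\mathcal D)=\min\{\psi(Y): |T|=n-k,\ e_{\mathcal D}(Y,T)\le\ell\}.$$
This quantity is at most $C=\sum_i c_i$. It is nonincreasing in $k$, since deleting a product from $T$ cannot increase $e_{\mathcal D}(Y,T)$.

**Theorem 1.** *Let $\mathcal D_1$ and $\mathcal D_2$ have the same plants, products and capacities, with $c^{(a)}\ge\max_i c_i$. Fix $\alpha$ and $\gamma$. Then $R(\mathcal D_1)\ge R(\mathcal D_2)$ for every symmetric $\mathcal U_d$ if and only if $\Delta^{k,\alpha}(\mathcal D_1)\ge\Delta^{k,\alpha}(\mathcal D_2)$ for all $0\le k\le n$.*

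*Proof.* If $e_{\mathcal D}(Y,T)>\alpha$, add to $Y$ a plant $a_i\notin Y$ adjacent to $T$. The first term in (1) rises by at most $c_i$, and the last falls by at least $c^{(a)}$. Repeating this step gives a minimizer with $e_{\mathcal D}(Y,T)\le\alpha$. Therefore
$$R(\mathcal D)=\min_{0\le k\le n}\{\varphi(k)+\Delta^{k,\alpha}(\mathcal D)\},\tag{2}$$
which proves sufficiency.

For necessity, we use the demand set of Mehmanchi et al. (2020). Fix $k_0$, and let $\mathcal U_d$ consist of all vectors with $k_0$ entries equal to $0$ and the rest equal to $C$. Then $\varphi(k)=C(k-k_0)^+$. The two properties of $\Delta$ noted above show that the minimum in (2) is attained at $k_0$. Thus $R(\mathcal D)=\Delta^{k_0,\alpha}(\mathcal D)$ for both designs. □

Letting $\alpha$ and $\gamma$ vary gives Theorem 1 of Mehmanchi et al. (2020).

## 4. Worst-case superiority of the 2-long chain

In this section we state the main result and prove it from Proposition 1 and two counting lemmas. The following assumption is in force throughout.

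**Assumption 1.** *The system is balanced and homogeneous: $m=n\ge2$, and all plant capacities are equal, normalized to $1$.*

**Theorem 2.** *Under Assumption 1, let $\mathcal D$ be a design in which*

*(a) every product has degree at most two, or*

*(b) there is at most one cycle.*

*Then $R(\mathcal{LC}_2)\ge R(\mathcal D)$ for every symmetric $\mathcal U_d$, all $\alpha,\gamma\ge0$, and every $c^{(a)}\ge0$.*

Case (a) contains Theorem 2 of Mehmanchi et al. (2020). A connected graph with $2n$ vertices and $2n$ arcs has exactly one cycle, so case (b) contains their Theorem 3.

Under Assumption 1 we have $\psi(Y)=(|Y|-\gamma)^+$, so the first two terms of (1) depend only on $|Y|$ and $|T|$. It therefore suffices to match each cut of the chain with a cut of $\mathcal D$ that has the same sizes and no more arcs. We choose the products first.

**Lemma 1.** *Let $\mathcal D$ satisfy (a) or (b). For every $1\le t\le n$, some set $T$ of $t$ products has at most $t+1$ neighbors and at most $2t$ incident arcs.*

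*Proof.* Start with $T=B$, which has at most $n$ neighbors and at most $2n$ arcs. In case (b), the arc bound holds because removing at most one arc leaves a forest on $2n$ vertices.

Given a set $T$ of size $t\ge2$ that satisfies both bounds, delete one product as follows.

- If $|\mathcal N(T)|\le t$, delete any product. The first step is always of this kind. In case (b), use that step to delete a product on the cycle, if there is a cycle.
- If $|\mathcal N(T)|=t+1$, then some neighbor has exactly one arc to $T$, because there are fewer than $2(t+1)$ arcs. Delete the product on that arc. This plant then ceases to be a neighbor.

Either way, the new set has $t-1$ products and at most $t$ neighbors. In case (a), it clearly has at most $2(t-1)$ arcs. In case (b), its arcs form a forest on at most $(t-1)+t$ vertices, so again there are at most $2(t-1)$ of them. □

Next we choose the plants and compare the resulting cut with those of the chain.

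**Lemma 2.** *Let $0\le y\le n-1$ and $1\le t\le n$, and put*
$$f=\max\{0,\ t+1-y,\ 2(t-y)\}.$$

*(i) If $\mathcal D$ satisfies (a) or (b), then $e_{\mathcal D}(Y,T)\le f$ for some $Y,T$ with $|Y|=y$ and $|T|=t$.*

*(ii) We have $e_{\mathcal{LC}_2}(Y,T)\ge f$ for all $Y,T$ with $|Y|=y$ and $|T|=t$.*

*Proof.* (i) Take $T$ from Lemma 1. Let $Y$ consist of the $y$ plants with the most arcs to $T$, breaking ties arbitrarily. If every plant in $Y$ has at least two arcs to $T$, then $e_{\mathcal D}(Y,T)\le 2t-2y$. Otherwise, every plant outside $Y$ has at most one arc to $T$. Since neighbors of $T$ are chosen before non-neighbors,
$$e_{\mathcal D}(Y,T)=|\mathcal N(T)\setminus Y|=(|\mathcal N(T)|-y)^+\le(t+1-y)^+ .$$

(ii) In the chain, $T$ has $2t$ arcs and $Y$ has $2y$, so $e_{\mathcal{LC}_2}(Y,T)\ge 2(t-y)^+$. This bound equals $f$ unless $y=t$, in which case $f=1$.

Suppose that $y=t$ and $e_{\mathcal{LC}_2}(Y,T)=0$. Then the $2t$ arcs at $T$ are precisely the $2y$ arcs at $Y$, so no arc leaves $Y\cup T$. This set is nonempty and omits a plant, which contradicts the connectivity of the chain. □

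*Proof of Theorem 2.* Let $(Y_0,T_0)$ attain the minimum in (1) for $\mathcal{LC}_2$. There are sets $Y,T$ with
$$|Y|=|Y_0|,\qquad |T|=|T_0|,\qquad e_{\mathcal D}(Y,T)\le e_{\mathcal{LC}_2}(Y_0,T_0).$$
Indeed, if $Y_0=A$ or $T_0=\emptyset$, take $(Y,T)=(Y_0,T_0)$, for which both counts are zero. Otherwise, apply Lemma 2.

Now evaluate (1) for $\mathcal D$ at $(Y,T)$. The first two terms equal those for the chain at $(Y_0,T_0)$, and the third is no larger. Hence $R(\mathcal D)\le R(\mathcal{LC}_2)$. □

**Remark 1.** The plant disruptions entered only through the fact that $\psi(Y)$ depends on $|Y|$ alone. Theorem 2 therefore remains true if $\mathcal U_p$ is replaced by any nonempty symmetric subset of $[0,1]^n$, with an infimum in the definition of $\psi$. This allows plants to lose part of their capacity. □

## 5. Conclusion

For balanced, homogeneous systems under symmetric uncertainty, the superiority of the 2-long chain follows from two counts. A design with at most two plants per product, or at most one cycle, contains $t$ products with at most $t+1$ neighbors and at most $2t$ arcs. Selecting the plants most heavily connected to those products gives a cut with no more arcs than any cut of the same sizes in the chain. This comparison involves neither the demand set, the disruption budgets nor the arc capacity, which is why one argument covers all their values.
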